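# On the Least Favourable Spectrum of a Bounded Normal Mean Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p\times p$ matrix $\theta$ of operator norm at most $c\sqrt p$ is observed in standard Gaussian noise and estimated under squared Frobenius loss. As $p\to\infty$ with $c$ fixed, the symmetrized singular value distribution of $\theta/\sqrt p$ under a least favourable prior converges to a law $\mu_c$. We prove that $\mu_c$ has finite support for every $c>0$. As $c\to\infty$, its number of atoms is asymptotic to $c^4/\pi^2$, and their locations follow a triangular law. We also prove that the uniform prior on the extreme points of the parameter space is asymptotically least favourable if and only if $c\le\kappa_*$, where $\kappa_*\approx0.864$ is given by an explicit equation. In particular, the $\sqrt p$ rule of Marchand and Perron for mean vectors fails for large square matrices.

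*AMS subject classifications.* 62C20, 62F30, 62H12, 46L54

*Keywords and phrases:* Least favourable prior, restricted parameter space, operator norm, free convolution, minimax risk

## 1 Introduction

Let $X=\theta+Z$, where $Z$ is a $p\times p$ matrix of independent $N(0,1)$ variables. We wish to estimate $\theta$ under the loss $\|\delta-\theta\|_F^2$, knowing that it belongs to $\Theta(m)=\{\theta:\|\theta\|_{op}\le m\}$, with $m=c\sqrt p$. The extreme points of $\Theta(m)$ are the matrices $mO$ with $O$ orthogonal. We call the Haar distribution on them the boundary uniform prior, and denote its Bayes estimator by $\delta_{BU}$.

For a scalar mean in $[-m,m]$, the least favourable prior has finite support (Ghosh, 1964). It sits on the two endpoints up to $m\approx1.057$ (Casella and Strawderman, 1981). For a mean vector in a Euclidean ball of $\mathbb R^p$, Marchand and Perron (2001), building on Berry (1990), proved that the uniform prior on the boundary is least favourable when $m\le\sqrt p$. They also showed that the exact cutoff is about $1.151\sqrt p$ for large $p$. Beyond the cutoff, the size of the support is a delicate matter. Barletta and Dytso (2026) give lower bounds of order $m\sqrt{\log m}$ for the number of atoms in the scalar case, and of order $m$ for the number of shells in fixed dimension. For the related problem of scalar channel capacity, Firdaus, Barletta and Dytso (2026) give a lower bound of order $m^{4/3}$.

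For large matrices, the Bayes risk of a given rotation invariant prior is expressed by a free Fisher information. See Bun et al. (2016), Troiani et al. (2022), and Pourkamali, Barbier and Macris (2023). These works do not address which prior is least favourable. Does the $\sqrt p$ rule persist? Does the discreteness of the scalar problem survive as $p\to\infty$, or do the singular values spread into a continuum?

To state our answers, let $s_1,\dots,s_p$ be the singular values of $\theta/\sqrt p$ and put
$$L_\theta=\frac1{2p}\sum_{i=1}^p(\delta_{s_i}+\delta_{-s_i}).$$
Under least favourable priors, $L_\theta$ converges as $p\to\infty$ to a law $\mu_c$ on $[-c,c]$, which we call the least favourable spectrum. We show that:

(i) $\mu_c$ consists of a finite number $N(c)$ of atoms, for every $c>0$ (Theorem 6);

(ii) $N(c)=2$, and the boundary uniform prior is asymptotically least favourable, exactly when $c\le\kappa_*\approx0.864$ (Theorem 8 and Corollary 9);

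(iii) $N(c)\sim c^4/\pi^2$ as $c\to\infty$, and the locations of the atoms, divided by $c$, have limiting density $1-|t|$ on $[-1,1]$ (Theorem 15).

Thus all but a vanishing fraction of the singular values of a least favourable matrix gather near finitely many levels. For large $c$ there are about $c^4/(2\pi^2)$ levels. The limit $p\to\infty$ is always taken first.

Section 2 reduces the problem to a variational one. It assembles known tools, and proofs are included for completeness. Our contribution is the solution of that problem in Sections 3 to 5. The classical analyticity argument for discreteness does not apply directly, since the limiting analogue of the risk function need not be analytic across gaps in the spectrum of $X$. A spectral shift identity rules out such gaps. A version of the same identity then yields an analytic function whose argument is controlled along the whole boundary of its domain, and this allows us to count the atoms.

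## 2 Preliminaries and the Limiting Variational Problem

For a compactly supported probability measure $\mu$ on $\mathbb R$ and $z=u+iy$, let
$$H(z)=z+\int\frac{d\mu(x)}{z-x},\qquad U(z)=\int\frac{d\mu(x)}{|z-x|^2},$$
so that $\operatorname{Im}H=y(1-U)$. Put
$$v(u)=\inf\{y\ge0:U(u+iy)\le1\},\qquad w(u)=u+iv(u),\qquad \Omega=\{u+iy:0<y<v(u)\}.$$
Then $v\le1$, $v$ has compact support, and $v(u)>0$ if and only if $U(u)>1$. We write $\sigma_t$ for the semicircle law of variance $t$, and $\boxplus$ for free additive convolution.

**Lemma 1.** (Biane, 1997) *The function $v$ is continuous, and analytic where it is positive. The map $H$ is conformal from $\{y>v(u)\}$ onto the upper half-plane and extends to a homeomorphism of the closures. The function $\psi(u)=H(w(u))$ is an increasing homeomorphism of $\mathbb R$, and $\mu\boxplus\sigma_1$ has a density $\rho$ given by $\rho(\psi(u))=v(u)/\pi$.*

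Define
$$\Phi(\mu)=\frac{4\pi^2}3\int\rho^3=\frac4{3\pi}\int v^3\,d\psi,\qquad V(x)=\frac8\pi\iint_\Omega\frac{y^2}{|z-x|^2}\,du\,dy\quad(x\in\mathbb R).\tag{1}$$
Here $\Phi(\mu)$ is the free Fisher information of $\mu\boxplus\sigma_1$. The function $V$ is positive, continuously differentiable, and vanishes at infinity.

**Lemma 2.** *Let $v_*=\max v$.*

*(a) The function $v^2$ is Lipschitz with constant $2v_*$. Also $V\le4v_*^2$, and $V(x)\ge v_*^2/4$ for some $x\in\operatorname{supp}\mu$.*

*(b) With $\arg\in[0,\pi]$,*
$$V(x)=\frac4\pi\int\arg(w(u)-x)\,dv^2(u).\tag{2}$$
*The function $V$ is real analytic on $\{v>0\}$, $V'$ is integrable, and for every bounded harmonic function $A$ on the upper half-plane,*
$$\int V'(x)A(x+i0)\,dx=4\int_{\{v>0\}}A(w(u))\,dv^2(u).\tag{3}$$

*(c) $\displaystyle\Phi(\mu)=\frac8\pi\iint_{y>0}y^2\,(U-1)_+\,du\,dy.$*

**Proof.** (a) The function $(u,s)\mapsto\int(s-2ux+x^2)^{-1}d\mu(x)$ is convex on $\{s\ge u^2\}$. Its sublevel set at height $1$ is $\{s\ge u^2+v(u)^2\}$, so $u^2+v(u)^2$ is convex. At each $u$ there is therefore a number $k$, equal to $(v^2)'(u)$ when this exists, such that
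$$v(u+t)^2\ge v(u)^2+kt-t^2\quad\text{for all }t.$$
Taking $t=k/2$ gives $k^2\le4(v_*^2-v(u)^2)$, which is the Lipschitz bound.

At a maximum point $u_*$ of $v$ we get $k=0$, so $\Omega$ contains the half-disc of centre $u_*$ and radius $v_*$. The function $u\mapsto U(u+iv_*)$ is maximal at $u_*$, while $(t^2+v_*^2)^{-1}$ is strictly convex for $|t|\ge v_*$. Hence some $x\in\operatorname{supp}\mu$ has $|x-u_*|\le v_*$. Integrating over the half-disc, where $|z-x|\le2v_*$, gives $V(x)\ge v_*^2/4$. Integrating over the strip $0<y<v_*$ gives $V\le4v_*^2$.

(b) The function $u\mapsto\int_0^{v(u)}y\arg(u+iy-x)\,dy$ is Lipschitz with compact support. Almost everywhere, its derivative is
$$\tfrac12(v^2)'\arg(w-x)-\int_0^vy^2|z-x|^{-2}dy.$$
Integration gives (2). If $v(x)>0$, then $|w(u)-x|$ is bounded below, and (2) can be expanded in a power series about $x$. When $v(u)>0$, the function $\pi^{-1}\partial_x\arg(w(u)-x)$ is the Poisson kernel at $w(u)$. Since $(v^2)'=0$ almost everywhere on $\{v=0\}$, the remaining claims follow from Fubini's theorem.

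(c) On a component of $\{v>0\}$, the Cauchy–Riemann equations and an integration by parts give
$$\frac d{du}\Big[v^3\psi-3\int_0^vy^2\operatorname{Re}H\,dy\Big]=v^3\psi'+6\int_0^vy\operatorname{Im}H\,dy=v^3\psi'-6\int_0^vy^2(U-1)\,dy.$$
The bracket vanishes at both ends because $|H|\le|z|+1/y$. Integrate, and sum over the components. ∎

The next lemma replaces the usual requirement that the risk be maximal on the support of the prior.

**Lemma 3.** *On the probability measures carried by $[-c,c]$, $\Phi$ is weakly continuous and has a unique minimizer $\mu_c$, which is symmetric. Such a measure $\mu$ equals $\mu_c$ if and only if, for some constant $\lambda$,*
$$V\ge\lambda\ \text{ on }[-c,c],\qquad V=\lambda\ \text{ on }\operatorname{supp}\mu.\tag{4}$$

**Proof.** Since $y^2U\le1$, Lemma 2(c) shows that $\Phi$ is continuous and convex. As $U$ is strictly decreasing in $y>0$, the set $\{U=1\}$ has area zero. The derivative of $\Phi$ at $\mu$ in the direction $\mu'-\mu$ is therefore $\int V\,d(\mu'-\mu)$, which gives (4).

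If $\mu$ and $\mu'$ both minimize, then $\Phi$ is affine between them, so the two functions $U-1$ never have opposite signs. The two measures then have the same $v$. Their maps $H$ are conformal maps of the same domain onto the half-plane, both of the form $z+o(1)$ at infinity. They coincide, and $\mu=\mu'$. Symmetry follows from uniqueness. ∎

Let $R_p(m)$ be the minimax risk on $\Theta(m)$. Call a sequence of priors asymptotically least favourable if its Bayes risk is $R_p(c\sqrt p)-o(p^2)$. For a symmetric $\mu$ on $[-c,c]$, let $\pi_p^\mu$ be the law of $\sqrt p\,O_1\operatorname{diag}(s_1,\dots,s_p)O_2$. Here $O_1,O_2$ are Haar orthogonal, the $s_i$ are distributed as $|x|$ under $\mu$, and all are independent.

**Lemma 4.** *Fix $c>0$. The Bayes risk of $\pi_p^\mu$ is $p^2(1-\Phi(\mu)+o(1))$, and $p^{-2}R_p(c\sqrt p)\to1-\Phi(\mu_c)$. Under any asymptotically least favourable sequence of priors, $L_\theta\to\mu_c$ weakly in probability.*

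**Proof.** We use the following known facts.

- If $\theta\in\Theta(c\sqrt p)$ and $L_\theta\to\mu$, then $L_{\theta+\sqrt tZ}\to\mu\boxplus\sigma_t$ in probability (Dozier and Silverstein, 2007; Benaych-Georges, 2009). The moments converge in every $L^k$, since $\|Z\|_{op}/\sqrt p$ has bounded moments.
- Put $J(g,\nu)=2\iint\frac{g(x)-g(x')}{x-x'}\,d\nu\,d\nu-\int g^2d\nu$. The free Fisher information $\Phi_t$ of $\mu\boxplus\sigma_t$ is the supremum of $J(g,\mu\boxplus\sigma_t)$ over polynomials $g$. Moreover (Voiculescu, 1998),
$$\iint\log|x-x'|\,d\mu\,d\mu+\frac14=\frac12\int_0^\infty\Big(\frac1{1+t}-\Phi_t\Big)dt.\tag{5}$$
- If $B,B'$ are random vectors in $\mathbb R^n$ with $E\|B\|^2,E\|B'\|^2\le c^2n$, then adding $N(0,tI_n)$ noise to each produces entropies that differ by at most $C(c,t)(nE\|B-B'\|^2)^{1/2}$ (Polyanskiy and Wu, 2016).

For symmetric $\mu$, odd polynomials suffice in the supremum. By scaling and Lemma 3, $\Phi_t$ is continuous in $t>0$.

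For an odd polynomial $g$ and a singular value decomposition $X=\sqrt p\,O_1\operatorname{diag}(x_i)O_2$, let $g[X]=\sqrt p\,O_1\operatorname{diag}(g(x_i))O_2$. This polynomial map has divergence (Candès, Sing-Long and Trzasko, 2013)
$$\sum_ig'(x_i)+\sum_{i\ne j}\frac{x_ig(x_i)-x_jg(x_j)}{x_i^2-x_j^2}.$$
Hence, in $L^1$,
$$p^{-2}\big(2\operatorname{div}g[X]-\|g[X]\|_F^2\big)=J(g,L_X)+o(1).\tag{6}$$

*Upper bound.* Suppose that $L_\theta\to\mu$. By Stein's identity and (6), the normalized loss $p^{-2}\|X-g[X]-\theta\|_F^2$ has mean tending to $1-J(g,\mu\boxplus\sigma_1)$. Its variance is $O(p^{-2})$ by the Gaussian Poincaré inequality.

Given $\varepsilon>0$, compactness provides finitely many odd polynomials $g_k$ with $\max_kJ(g_k,\mu\boxplus\sigma_1)\ge\Phi(\mu)-\varepsilon$ for all symmetric $\mu$ on $[-c,c]$. Let $\delta=X-g_{\hat k}[X]$, where $\hat k$ maximizes $J(g_k,L_X)$. Passing to subsequences along which $L_\theta$ converges, we get
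$$\limsup_{p\to\infty}\ \sup_{\theta\in\Theta(c\sqrt p)}\big[p^{-2}E_\theta\|\delta-\theta\|_F^2-1+\Phi(L_\theta)\big]\le\varepsilon.\tag{7}$$

*Bayes risk.* Let $\theta\sim\pi_p^\mu$, and let $p^2I_p(t)$ be the Fisher information of $\theta+\sqrt tZ$. By Brown's identity, the Bayes risk is $p^2(1-I_p(1))$. Fisher information dominates $E(2\operatorname{div}g-\|g\|^2)$, so (6) gives $\liminf I_p(t)\ge\Phi_t$. Both $I_p(t)$ and $\Phi_t$ are at least $(c^2+t)^{-1}$, as linear $g$ show.

Suppose first that $\mu$ has a bounded density. The singular value Jacobian is proportional to $\prod_{i<j}|s_i^2-s_j^2|$, and Selberg's integral gives
$$p^{-2}\log\int_{\mathbb R_+^p}\prod_{i<j}|s_i^2-s_j^2|\,e^{-p\sum s_i^2/2}ds\to-\tfrac34.$$
Consequently $p^{-2}\operatorname{Ent}(\theta)-\frac12\log(2\pi e)$ tends to the left side of (5). By de Bruijn's identity, this quantity equals the right side of (5) with $I_p(t)$ in place of $\Phi_t$. Thus $\int(I_p(t)-\Phi_t)\,dt\to0$. The negative part of the integrand tends to zero and is dominated by the integrable function $\Phi_t-(c^2+t)^{-1}$. Hence $I_p(t)-\Phi_t\to0$ in $L^1(dt)$.

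It follows that $\int_s^tI_p\to\int_s^t\Phi_\tau\,d\tau$ for $0<s<t$. The first integral is a normalized difference of entropies, so the third fact above extends this convergence to every symmetric $\mu$. As $I_p$ is nonincreasing, $I_p(1)\to\Phi(\mu)$.

Taking $\mu=\mu_c$ and using (7) gives the limit of the minimax risk. For asymptotically least favourable priors, (7) forces $E\,\Phi(L_\theta)\to\Phi(\mu_c)$. The last claim follows from compactness and Lemma 3. ∎

## 3 Finiteness of the Least Favourable Spectrum

We first exclude gaps. The function $\chi$ in the next proof is the phase function of the Markov–Krein correspondence (see Kerov, 1998).

**Lemma 5.** *Let $I$ be a compact interval containing $\operatorname{supp}\mu$. If $V\ge\lambda$ on $I$ and $V=\lambda$ on $\operatorname{supp}\mu$, then $v>0$ on $I$.*

**Proof.** Suppose that $x_0\in I$ and $v(x_0)=0$, so that $U(x_0)\le1$. Then
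$$d\tilde\mu(x)=\frac{d\mu(x)}{(x-x_0)^2}+(1-U(x_0))\,d\delta_{x_0}(x)$$
is a probability measure. By partial fractions, its Cauchy transform $\tilde G(z)=\int(z-x)^{-1}d\tilde\mu(x)$ satisfies
$$(z-x_0)^2\tilde G(z)=H(z)-H(x_0).$$
On the upper half-plane, take $\arg\tilde G\in(-\pi,0)$ and define the bounded harmonic function
$$A(z)=\pi^{-1}\big[2\arg(z-x_0)+\arg\tilde G(z)\big].$$
If $v(u)>0$, then $H(w(u))$ is real, so $A(w(u))$ is an integer. It lies in $(0,2)$ when $u<x_0$, and in $(-1,1)$ when $u>x_0$. Hence $A(w(u))=1_{\{u<x_0\}}$, and the right side of (3) equals $4v(x_0)^2=0$. With $\chi(x)=-\pi^{-1}\arg\tilde G(x+i0)$, identity (3) becomes
$$2V(x_0)=\int V'(x)\chi(x)\,dx.\tag{8}$$

Let $K=\operatorname{supp}\mu\cup\{x_0\}$. We split the integral in (8) as follows.

- The set $K$ contributes nothing, since $V'=0$ almost everywhere on a level set of $V$.
- We have $\chi=1$ to the left of $K$ and $\chi=0$ to its right. These half-lines contribute $V(\min K)$.
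- On a bounded component $(s,t)$ of $\mathbb R\setminus K$, the function $\tilde G$ is real and decreasing. So $\chi$ is the indicator of $(s',t)$ for some $s'\in[s,t]$, and the component contributes $V(t)-V(s')\le V(t)-\lambda$.

The point $\min K$ and the right endpoints $t$ are distinct points of $K$, and $V=\lambda$ on $K\setminus\{x_0\}$. The integral is therefore at most $\lambda+(V(x_0)-\lambda)=V(x_0)$. This contradicts (8), because $V(x_0)>0$. ∎

**Theorem 6.** *For every $c>0$, the law $\mu_c$ has finite support, which contains $\pm c$. For this law, $\{v>0\}=(-a,a)$ with $c<a\le c+1$, and $V'<0$ on $[c,\infty)$.*

**Proof.** By Lemmas 3 and 5, $v>0$ on $[-c,c]$. Since $U$ decreases on $(c,\infty)$ and $U(c+1)\le1$, the set $\{v>0\}$ has the stated form. By Lemma 2(b), $V$ is analytic on $(-a,a)$. If the support were infinite, we would have $V\equiv\lambda$ on $[-a,a]$. Lemma 5 with $I=[-a,a]$ would then give $v(a)>0$, which is false.

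Now let $x\ge\max\operatorname{supp}\mu_c$, with $\mu_c\ne\delta_x$. For $t,y>0$ we have $U(x-t+iy)>U(x+t+iy)$. So $v(x-t)\ge v(x+t)$, strictly when $v(x-t)>0$. Therefore
$$V'(x)=\frac{16}\pi\iint_\Omega\frac{y^2(u-x)}{|z-x|^4}\,du\,dy<0.$$
By (4), the largest atom must be $c$. By symmetry $-c$ is also an atom, so the last inequality applies at $x=c$ as well. ∎

## 4 The Cutoff Point for the Boundary Uniform Prior

In this section, $v$ and $V$ refer to $\mu_{BU}=\frac12(\delta_{-c}+\delta_c)$. Define $q>0$ by $2c^2=q(q+1)$, so that $c<1$ if and only if $q<1$.

We parametrize the right half of the curve $w=u+iv$ by $r=|w|^2+c^2$. The equation $U(w)=1$ reads $|w^2-c^2|^2=r$, which gives
$$u^2=\frac{r(r-1)}{4c^2},\qquad v^2=\frac{r-(r-2c^2)^2}{4c^2}=\frac{((1+q)^2-r)(r-q^2)}{4c^2},\tag{9}$$
for $\max(1,q^2)\le r\le(1+q)^2$. We begin with a counterpart of Berry's comparison of the centre with the boundary.

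**Lemma 7.** *If $c<1$, the minimum of $V$ on $[0,c]$ is attained at $0$ or at $c$.*

**Proof.** Put $s=1-x^2/c^2\in[0,1]$. By (2), symmetry and (9),
$$V'(x)=\frac{16x}\pi\int_{u>0}\frac{uv}{Q(r,s)}\,dv^2,\qquad Q(r,s)=|w^2-x^2|^2=r+sr(r-1-2c^2)+c^4s^2.$$
A direct calculation gives
$$Q^2\,\partial_r\partial_s\log Q=r^2-c^4s^2(2r-1-2c^2)-2c^4s.$$
This expression increases with $r\ge1$, and at $r=1$ it decreases with $s$. It is thus at least $(1-c^2)^2(1+2c^2)>0$.

Let $r_1=\max(1,2c^2+\frac12)$. Both $dv^2/dr$ and $\partial_s[Q(r_1,s)/Q(r,s)]$ have the sign of $r_1-r$. Hence $Q(r_1,s)V'(x)/x$ increases with $s$, and so decreases with $x$. On $(0,c)$, the sign of $V'$ can only change from positive to negative. ∎

**Theorem 8.** *The equation*
$$\int_0^1\sqrt{\frac{1-t}t}\,\sqrt{1-\frac{q^2}{1+q(q+2)t}}\,\left[\frac{(q+2)t}{q+1}-\frac{1-q}{1-q+2qt}\right]dt=0\tag{10}$$
*has exactly one root $q_*$ in $(0,1)$. Put $\kappa_*=\sqrt{q_*(q_*+1)/2}<1$. Then $\mu_c=\mu_{BU}$ if and only if $c\le\kappa_*$.*

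Numerical quadrature gives $q_*\approx0.820$ and $\kappa_*\approx0.864$. These decimal values are not used in any proof.

**Proof.** On the right half of the curve, let $\alpha=\arg(1-c^2/w^2)\in(0,\pi)$. Then
$$\cos\alpha=\frac{\sqrt r\,(r+1-2c^2)}{2(r-c^2)},\qquad\sin\alpha=\frac{2c^2uv}{\sqrt r\,(r-c^2)}.$$
By (2), $V(c)-V(0)=\frac4\pi\int_{u>0}\alpha\,dv^2$. The product $\alpha v^2$ vanishes at both ends. Integrating by parts and using $-d\alpha=d(\cos\alpha)/\sin\alpha$, we find
$$V(c)-V(0)=\frac1{2\pi c^2}\int\frac vu\left[r-1-\frac{2c^2(1-c^2)}{r-c^2}\right]dr.\tag{11}$$
For $c\ge1$ this is positive, so (4) fails.

For $c<1$, Lemmas 3 and 7 show that $\mu_c=\mu_{BU}$ exactly when (11) is nonpositive. The substitution $r=1+kt$, with $k=q(q+2)$, turns (11) into a positive multiple of the left side of (10).

Let $b_q(t)$ be the bracket in (10). It increases with $t$. It also increases strictly with $q$, since
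$$\partial_qb_q(t)=\frac{2t}{(1-q+2qt)^2}-\frac t{(1+q)^2}>0\qquad(0<t\le1).$$
Normalize the weight in (10) to a probability density. These densities have monotone likelihood ratio, because
$$\partial_t\log\Big(1-\frac{q^2}{1+kt}\Big)=\frac{q^2/k}{(t+1/k)\,(t+(1-q^2)/k)}$$
increases with $q$. The mean of $b_q$ is therefore strictly increasing in $q$. It is continuous, tends to $-\frac12$ as $q\to0$, and has a positive limit as $q\to1$. ∎

**Corollary 9.** *The boundary uniform prior on $\Theta(c\sqrt p)$ is asymptotically least favourable if and only if $c\le\kappa_*$. If $c>\kappa_*$, and in particular if $m=\sqrt p$, then $\delta_{BU}$ is not minimax for any sufficiently large $p$.*

**Proof.** The boundary uniform prior is $\pi_p^{\mu_{BU}}$, so the first claim follows from Lemmas 3 and 4 and Theorem 8. A least favourable prior exists by compactness, and a minimax estimator is Bayes against it. A Bayes rule has the form $x+\nabla\log f(x)$, with $f$ the marginal density, so it determines its prior. Hence $\delta_{BU}$ can be minimax only if the boundary uniform prior is least favourable. ∎

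## 5 Limiting Behaviour of $N(c)$ and Implications for the Minimax Risk

From now on $\mu=\mu_c$, with atoms $-c=x_1<\dots<x_N=c$. Define $h>0$ by $\lambda=4h^2$. By Lemma 2(a),
$$h\le1,\qquad v\le4h,\qquad|(v^2)'|\le8h.\tag{12}$$

Let $\Omega^*=\{u+iy:|y|<v(u)\}$. Its boundary $\Gamma=\{U=1\}$ is a Jordan curve by Theorem 6, and is analytic because $\nabla U\ne0$ on it. By Lemma 1 and reflection, $H$ maps the exterior of $\Gamma$ conformally onto $\mathbb C\setminus[-b,b]$, where $b=H(a)$.

Let $V_i$ and $V_e$ be the values inside and outside $\Gamma$ of the Cauchy integral
$$\frac1{2\pi i}\oint_\Gamma\frac{4(\operatorname{Im}w)^2}{w-z}\,dw.$$
Integrating (2) by parts shows that both agree with $V$ at real points of their domains. Both continue analytically across $\Gamma$, and $V_e(\infty)=0$. With $W=V_i-\lambda$, the jump relation is
$$V_e=W+\lambda-4v^2\quad\text{on }\Gamma.\tag{13}$$
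The atoms are zeros of $W$, and we shall count them by Jensen's formula.

**Lemma 10.** *On $\Gamma$ we have*
$$4v^2\ge\lambda+2\operatorname{Re}W,\qquad\text{equivalently}\qquad\operatorname{Re}V_e\le\lambda/2-2v^2.\tag{14}$$
*Outside $\Gamma$ we have $\operatorname{Re}V_e\le\lambda/2$.*

**Proof.** The rational function $H$ has degree $N+1$. For $t\notin[-b,b]$, the equation $H=t$ has one root outside $\Gamma$ and $N$ roots inside. Along $\Gamma$, $H$ traverses $[-b,b]$ twice, in opposite directions and with the same values of $v^2$. Hence
$$\oint_\Gamma(V_i-V_e)\frac{H'}{H-t}\,dw=0.$$
Since $V_i=\lambda$ at each of the $N$ poles of $H$, the residue theorem gives
$$\sum_{\text{inner roots}}W+V_e(\text{outer root})=0.$$

Let $t$ tend from above to $\psi(u)$, with $|u|<a$. The outer root tends to $w=w(u)$. The other limiting roots are $\bar w$ and one point $z_j$ in each interval $(x_j,x_{j+1})$, on which $H$ goes from $+\infty$ to $-\infty$. Thus
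$$W(\bar w)+V_e(w)=-\sum_jW(z_j)\le0$$
by (4). Taking real parts and using (13) gives (14), which extends to $\pm a$ by continuity. The last claim is the maximum principle. ∎

For $z\in\Omega$ we have $\operatorname{Im}H(z)<0$. Let $S(z)$ be the point outside $\Gamma$ with $H(S(z))=H(z)$. Then $S$ is analytic on $\Omega$, has negative imaginary part, and extends continuously to $\overline\Omega$ except for simple poles at the atoms. On the upper arc of $\Gamma$ we have $S(z)=\bar z$, so $S$ is the Schwarz function of that arc. For real $x$, the point $S(x)$ is either real or on the lower arc. Define
$$D=(z-S)^2+\lambda-V_e(S),\qquad T=WD,\qquad\Omega_+=\Omega\cap\{\operatorname{Re}z>0\}.$$

**Lemma 11.**

*(a) On the upper arc, $T=-|W|^2$. On $[-a,a]$, away from the atoms, $\operatorname{Re}D\ge\lambda/2$.*

*(b) On $\Omega_+$, $T$ has no zero and has an argument with values in $(-\pi/2,\pi)$. Except at finitely many points, the boundary value of this argument is $\pi$ on the arc and on $(c,a)$, and is $\arg D\in(-\pi/2,\pi/2)$ on $(0,c)$.*

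*(c) In $\Omega^*$, off the imaginary axis, the zeros of $W$ are exactly the atoms. They are double, except for simple zeros at $\pm c$. On the imaginary axis, $W$ has at most six zeros in $\Omega^*$, counted with multiplicity.*

**Proof.** (a) On the arc, (13) gives $D=-4v^2+\lambda-\overline{V_e}=-\overline W$. For real $x$, Lemma 10 gives $\operatorname{Re}V_e(S)\le\lambda/2-2(\operatorname{Im}S)^2$, whence $\operatorname{Re}D\ge|x-S|^2+\lambda/2$.

(b) The function $D$ has a double pole at each atom. By (4) and Theorem 6, $W$ vanishes at least to second order at interior atoms, and exactly to first order at $\pm c$. So $T$ is continuous on $\overline\Omega$ except for simple poles at $\pm c$. There, $T\sim k/(c\mp z)$ with $k>0$.

On $(-c,c)$ we have $W\ge0$, hence $\operatorname{Re}T\ge0$. On $(c,a)$ we have $H'=1-U<0$, so $H>b$ and $S$ is real. There $D>0$ and $W<0$, hence $T<0$. The symmetry $T(-\bar z)=\overline{T(z)}$ gives the same on $(-a,-c)$, and shows that $T$ is real on the imaginary axis.

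Thus neither $T(\partial\Omega)$ nor $T(\partial\Omega_+)$ meets the open third quadrant $\mathcal Q$. In each of the two domains, the number of solutions of $T=\tau$ is therefore the same for all $\tau\in\mathcal Q$. Take $\tau=-t(1+i)$ with $t$ large. The only possible solutions are $\pm(c-k/\tau)+O(t^{-2})$, and only the one near $-c$ lies in $\Omega$. So $T$ takes each value of $\mathcal Q$ exactly once in $\Omega$, and never in $\Omega_+$. By the open mapping theorem, $T(\Omega_+)$ misses $\overline{\mathcal Q}$. This proves (b).

(c) By (b) and symmetry, $W$ has no nonreal zero off the imaginary axis. Near $x\in[0,c)$, $T$ is $(z-x)^n$ times a continuous nonvanishing function. Here $n$ is the order of $W$ at $x$, less $2$ if $x$ is an atom, so $n$ is even. The argument of $T$ varies by at most $3\pi/2$ on $\Omega_+$. Hence $n=0$ if $x>0$, and $n\le2$ if $x=0$. Finally, $T$ has at most one zero in $\Omega$, since small values in $\mathcal Q$ are taken only once. On the imaginary axis, this leaves at most four zeros of $W$ at the origin and one conjugate pair. ∎

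We shall use the following elementary estimate several times. Below, $C$ and the constants in $O(\cdot)$ are absolute.

**Lemma 12.** *Let $F(\xi+i\eta)$ be analytic for $\xi>0$, $0<\eta<1$, with $|\operatorname{Im}F|\le B$. Put $f(\xi)=\operatorname{Re}F(\xi+i/2)$. For $1\le\xi\le\xi'$ and $\eta\in\{0,1\}$,*
$$f(\xi')-f(\xi)=\int_\xi^{\xi'}\operatorname{Im}\big[F(t+i)-F(t)\big]dt+O(B),\qquad\int_\xi^{\xi+1}|\operatorname{Re}F(t+i\eta)-f(\xi)|\,dt=O(B).$$
*If the hypotheses hold on the whole strip, the restriction $\xi\ge1$ is not needed.*

**Proof.** For $\xi\ge1$, the gradient estimate for harmonic functions gives $|F'|\le CB/\min(\eta,1-\eta)$. Hence $\int_0^1\operatorname{Re}F(\xi+i\eta)\,d\eta=f(\xi)+O(B)$. The first formula follows by integrating $\partial_\xi\operatorname{Re}F=\partial_\eta\operatorname{Im}F$ over a rectangle. The second follows from the $L^2$ bound for conjugate functions with respect to harmonic measure, in the rectangle $(\xi-1,\xi+2)\times(0,1)$ seen from $\xi+i/2$. ∎

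Let $z(\zeta)$ map $\{|\operatorname{Im}\zeta|<1\}$ conformally onto $\Omega^*$, with $z(0)=0$ and $z(\pm\infty)=\pm a$. It respects both symmetries of $\Omega^*$, and maps the half-strip of Lemma 12 onto $\Omega_+$. Define $\ell$ by $z(\ell)=c$, and put $u(\xi)=\operatorname{Re}z(\xi+i)$. We say that a relation holds *in the bulk* if it holds along every sequence of pairs $(c,\xi)$ with $c\to\infty$ and $\ell-|\xi|\to\infty$.

**Lemma 13.** *For large $c$, $|W|\le C\lambda$ on $\Gamma$. In the bulk, $W(z(\xi\pm i))=o(\lambda)$ and $v(u(\xi))\sim h$. As $c\to\infty$,*
$$h\sim\frac\pi{2c},\qquad\ell\sim\frac{2c^2}\pi,\qquad\sup_{|\xi|\le\ell}\Big|\frac{z(\xi)}c-\frac\xi\ell\Big|\to0.$$

**Proof.** Apply Lemma 12 to $F=z$, with $B=4h$. Since $z(\xi)$ and $u(\xi)$ are increasing, the integral bounds give pointwise bounds, and
$$z(\xi')-z(\xi)=\int_\xi^{\xi'}v(u(t))\,dt+O(h),\qquad u(\xi)=z(\xi)+O(h).\tag{15}$$
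In particular $c\le Ch(\ell+1)$, so $\ell\to\infty$.

Next apply Lemma 12 to $F=\log(T\circ z/\lambda^2)$, with the argument of Lemma 11(b). As $\xi\to\infty$, $f(\xi)$ tends to $2\log(|W(a)|/\lambda)$. This is $O(1)$, since $0<V(a)\le\lambda/2$. Hence
$$f(\xi)=-\int_\xi^{\max(\xi,\ell)}\big(\pi-\arg D(z(t))\big)\,dt+O(1)\qquad(\xi\ge1).\tag{16}$$
On the top side, $\operatorname{Im}F$ is equal to its maximum $\pi$. So $F$ continues across that side by reflection, $\operatorname{Re}F(\xi+i)$ is increasing, and $|F'(\xi+i)|\le C(1+1/\xi)$. As $|T|=|W|^2$ there,
$$2\log\frac{|W(z(\xi+i))|}\lambda=f(\max(\xi,1))+O\Big(1+\log_+\frac1\xi\Big)\qquad(\xi>0).\tag{17}$$
The integrand in (16) is at least $\pi/2$. Using monotonicity for $0<\xi<1$, and then symmetry, we obtain
$$|W(z(\xi\pm i))|\le C\lambda\,e^{-\frac\pi4(\ell-|\xi|)_+}\qquad(\xi\in\mathbb R).$$
This gives both claims about $W$. By the Poisson formula for the strip and by (14), it also gives
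$$V(z(\xi))=4h^2(1+o(1)),\qquad v(u(\xi))\ge(1-o(1))h\qquad\text{in the bulk.}\tag{18}$$

From (15) and (18) we draw the following observation. If $\xi$ is in the bulk and $M$ is fixed, every real point within $Mh$ of $z(\xi)$ or $u(\xi)$ can be written both as $z(\xi')$ and as $u(\xi'')$, with $\xi'$ and $\xi''$ at bounded distance from $\xi$.

Let $x=u(\xi)$, with $\xi$ in the bulk. By the observation, $V(x)=4h^2(1+o(1))$, and $\Omega$ contains the rectangle $|u-x|<Mh$, $0<y<(1-o(1))h$. In (1), this rectangle already contributes $4h^2(1-o(1)-O(1/M))$ to $V(x)$. Suppose that $v(x)\ge(1+\varepsilon)h$, with $0<\varepsilon<1$. By (12), $\Omega$ then also contains a square of side $\varepsilon h/C$ just above $x+ih$. The square contributes at least $\varepsilon^2h^2/C$, which is impossible for large $M$. Thus $v(u(\xi))\sim h$.

By (15), $z(\xi)=h\xi+o(h\ell)$ uniformly for $|\xi|\le\ell$, and in particular $c\sim h\ell$. It follows that $v/h\to1$ uniformly on $|u|\le(1-\varepsilon)c$, for each $\varepsilon>0$. By the Cauchy–Schwarz inequality, $|\psi(u)-u|\le U(w(u))^{1/2}\le1$. Since $v\le4h$ and $a\le c+1$, Lemma 1 gives
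$$\pi=\int v\,d\psi=(2+o(1))\,ch.$$
The remaining claims follow. ∎

We now find the exact rate of decay in (16).

**Lemma 14.** *The function $f$ in (16) satisfies $f(\xi)=-\pi(\ell-\xi)_++o(\ell)$ as $c\to\infty$, uniformly in $\xi\ge1$. Moreover,*
$$\int_\xi^{\xi+1}\big|\log|D(z(t))/\lambda|\big|\,dt=O(1).\tag{19}$$

**Proof.** By (12), (13) and Lemma 13, $|V_e|\le Ch^2$ on $\Gamma$, and hence outside $\Gamma$. So $D=d^2+O(h^2)$, where $d=z-S$. The function $d$ maps $\Omega$ into the upper half-plane. It equals $2iv$ on the arc, and $0\le\operatorname{Im}d\le4h$ on the real axis.

On the real axis, $\lambda/2\le|D|\le C|d+2ih|^2$. The function $\log((d+2ih)/h)$ has bounded imaginary part in $\Omega$ and bounded real part on the arc. The second estimate of Lemma 12, used on both sides of the strip, gives (19).

Let $K=(d+2ih)/d$. Its argument lies in $(-\pi,\pi)$ in $\Omega$ and vanishes on the arc. On the arc, $\log|K|=\log(1+h/v)$, which is bounded in the bulk. Lemma 12 for $\log K$ gives
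$$\int_\xi^{\xi'}\arg K(z(t))\,dt=O(1)\qquad(1\le\xi\le\xi'\le\ell-\sqrt\ell).$$
In view of (16), it remains to show that $\arg D-\arg K\to0$ at $x=z(\xi)$ in the bulk. Fix a large $M$.

If $|d|\ge Mh$, both arguments are $O(1/M)$.

If $|d|<Mh$, the observation in the proof of Lemma 13 shows that $\operatorname{Re}S(x)=u(\xi'')$ with $\xi''$ in the bulk. So $S(x)$ is the point $z(\xi''-i)$ of the lower arc. Then $d=h(t+i+o(1))$ with $t\in[-M,M]$, and $V_e(S)=o(h^2)$ by (13) and Lemma 13. Consequently
$$\frac D{h^2}=(t+i)^2+4+o(1)=(t+3i)(t-i)+o(1),\qquad K=\frac{(t+3i)(t-i)}{t^2+1}+o(1).$$
The two arguments differ by $o(1)$. Letting $M\to\infty$ completes the proof. ∎

**Theorem 15.** *Let $x_1,\dots,x_{N(c)}$ be the atoms of $\mu_c$. For every continuous function $\varphi$ on $[-1,1]$,*
$$\lim_{c\to\infty}\frac{\pi^2}{c^4}\sum_{j=1}^{N(c)}\varphi\Big(\frac{x_j}c\Big)=\int_{-1}^1\varphi(t)\,(1-|t|)\,dt.$$
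*In particular, $N(c)\sim c^4/\pi^2$.*

**Proof.** Write $x_j=z(\xi_j)$. For two real points at distance $|t|$, the Green function of the strip $|\operatorname{Im}\zeta|<1$ is
$$\gamma(t)=\log\coth(\pi|t|/4),\qquad\int_{\mathbb R}\gamma=\pi.$$
The function $W$ is analytic near $\overline{\Omega^*}$, so the Poisson–Jensen formula applies to $W\circ z/\lambda$. By Lemma 11(c), for real $\xi$,
$$2\sum_j\gamma(\xi-\xi_j)+e(\xi)=\int_{\mathbb R}\frac{\log|W(z(t+i))/\lambda|}{2\cosh(\pi(\xi-t)/2)}\,dt-\log\Big|\frac{W(z(\xi))}\lambda\Big|.\tag{20}$$
The term $e$ corrects for the zeros at $\pm c$ and on the imaginary axis. It is a signed sum of a bounded number of Green functions, so $\int|e|=O(1)$.

By (17) and Lemma 14, the integral in (20) is $-\frac\pi2(\ell-|\xi|)_++o(\ell)$, uniformly in $\xi$. For the last term, write
$$-\log|W/\lambda|=-\log|T/\lambda^2|+\log|D/\lambda|.$$
By Lemmas 12 and 14, this equals $\pi(\ell-|\xi|)_++o(\ell)$, the error being measured in $L^1$, uniformly over unit intervals contained in $\{|\xi|\ge1\}$. In the same sense,
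$$2\sum_j\gamma(\xi-\xi_j)=\frac\pi2(\ell-|\xi|)_++o(\ell).\tag{21}$$

Since $\gamma$ is bounded below on bounded sets, (21) implies that every unit interval of $\mathbb R$ contains $O(\ell)$ of the $\xi_j$. Hence $N=O(\ell^2)$, and the left side of (21) has integral $O(\ell)$ over $[-1,1]$. Extend $\varphi$ to a continuous function with compact support, multiply (21) by $\varphi(\xi/\ell)$, and integrate. We obtain
$$2\pi\sum_j\varphi(\xi_j/\ell)=\frac\pi2\,\ell^2\int_{-1}^1\varphi(t)(1-|t|)\,dt+o(\ell^2).$$
By Lemma 13, $\xi_j/\ell=x_j/c+o(1)$ uniformly in $j$, and $\ell^2/4\sim c^4/\pi^2$. ∎

**Remark 16 (Implications for the minimax risk)**

The estimates that end the proof of Lemma 13 also give $\int v^3d\psi\sim2ch^3$. By (1) and Lemma 4,
$$\lim_{p\to\infty}\frac{R_p(c\sqrt p)}{p^2}=1-\frac{\pi^2}{3c^2}(1+o(1))\qquad(c\to\infty).$$
This is the matrix counterpart of Bickel's (1981) expansion $1-\pi^2/m^2$ for a scalar mean.

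It differs from the value $c^2/(1+c^2)$ per coordinate found for vectors in Remark 10 of Marchand and Perron (2001). That value is also the maximum risk of the best multiple of $X$. So on Euclidean balls the boundary prior remains asymptotically least favourable for every $c$, and the cutoff does not affect the leading term of the risk. For square matrices, crossing $\kappa_*$ separates the minimax risk from the Bayes risk of the boundary prior by an amount of order $p^2$. We have not determined whether $\delta_{BU}$ is exactly minimax at finite $p$ when $c<\kappa_*$.

## References

Barletta, L. & Dytso, A. (2026). Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726.

Benaych-Georges, F. (2009). Rectangular random matrices, related convolution. *Probability Theory and Related Fields*, **144**, 471-515.

Berry, C. (1990). Minimax estimation of a bounded normal mean vector. *Journal of Multivariate Analysis*, **35**, 130-139.

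Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana University Mathematics Journal*, **46**, 705-718.

Bickel, P.J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, **9**, 1301-1309.

Bun, J., Allez, R., Bouchaud, J.-P. & Potters, M. (2016). Rotational invariant estimator for general noisy matrices. *IEEE Transactions on Information Theory*, **62**, 7475-7490.

Candès, E.J., Sing-Long, C.A. & Trzasko, J.D. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Transactions on Signal Processing*, **61**, 4643-4657.

Casella, G. & Strawderman, W.E. (1981). Estimating a bounded normal mean. *Annals of Statistics*, **9**, 870-878.

Dozier, R.B. & Silverstein, J.W. (2007). On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *Journal of Multivariate Analysis*, **98**, 678-694.

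Firdaus, I.M.T.H., Barletta, L. & Dytso, A. (2026). An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667.

Ghosh, M.N. (1964). Uniform approximation of minimax point estimates. *Annals of Mathematical Statistics*, **35**, 1031-1047.

Kerov, S. (1998). Interlacing measures. *American Mathematical Society Translations, Series 2*, **181**, 35-83.

Marchand, É. & Perron, F. (2001). On the minimax estimator of a bounded normal mean. Technical report CRM-2756.

Polyanskiy, Y. & Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, **62**, 3992-4002.

Pourkamali, F., Barbier, J. & Macris, N. (2023). Matrix inference in growing rank regimes. arXiv:2306.01412.

Troiani, E., Erba, V., Krzakala, F., Maillard, A. & Zdeborová, L. (2022). Optimal denoising of rotationally invariant rectangular matrices. arXiv:2203.07752.

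Voiculescu, D. (1998). The analogues of entropy and of Fisher's information measure in free probability theory, V: Noncommutative Hilbert transforms. *Inventiones Mathematicae*, **132**, 189-227.
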